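\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\TT}{\mathcal T}
\newcommand{\BB}{\mathcal B}
\newcommand{\reals}{\mathbb R}
\newcommand{\T}{\top}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Fourth-root rates for constrained polynomial likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polynomial likelihood ratio (PLR) of Almeida, Masini and Schneider is the non-negative polynomial of degree at most $n$ and least norm that matches $m$ moments. We study how well it can be estimated from $k$ observations, in one dimension, for even $n$, under strict feasibility, and for reference distributions with a positive density and finite moments. If $n\le m+1$, the rate is $k^{-1/2}$. If $m\ge3$ and $n\ge m+2$, the local minimax rate can be as slow as $k^{-1/4}$, and it is never slower. This rate occurs for every reference distribution when $n\le 2m-2$, and for some when $n\ge 2m$. For suitable degrees and targets, the sample PLR is not $\sqrt k$-consistent even at a fixed distribution, contrary to a claim of those authors. With their Gamma reference, five moments and degree eight, it can have a cube-root limit law.
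\end{abstract}

\section{Introduction}\label{sec:intro}

Imposing a true shape restriction on an estimator is often harmless, because projection onto a fixed convex set cannot increase the error. This reasoning breaks down when the convex set depends on the data. In this paper, we measure the resulting loss for the polynomial likelihood ratio (PLR) of \citet[][AMS]{ams}. Given a reference distribution $\PP$, the PLR is the polynomial of degree at most $n$ and least $L^2_\PP$ norm that is non-negative and reproduces the first $m$ moments of a distribution $\QQ$.

Without positivity, the same program gives the orthogonal expansion of \citet{fms}. That expansion is linear in the moments, so $k$ observations estimate it at the rate $k^{-1/2}$. Positivity has been imposed on polynomial densities in several ways.\footnote{See \citet{jr} for Gram--Charlier densities, \citet{hlm} for least-squares reconstruction from moments, and \citet{dkp} for sum-of-squares densities under moment constraints.} AMS combine it with exact moment matching and supply a sampling theory for fixed $n$. They prove consistency, and they state that the parametric rate survives, both for the coefficients of the PLR and for a set estimator of the primal and dual variables.\footnote{See their Proposition 2.7 (``Set rate of convergence'') and the paragraph after it. We refer throughout to the arXiv version.}

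We show that it does not survive, and we find the rate that replaces it in the worst case. We work in one dimension, with even $n$ and strictly feasible moments, and $\PP$ has a positive density and finite moments. Our main result is a lower bound for all estimators. If $m+2\le n\le 2m-2$, then \emph{every} such $\PP$ admits a moment vector near which the PLR cannot be estimated uniformly faster than $k^{-1/4}$. If $m\ge3$ and $n\ge2m$, the same is true for some $\PP$. The sample PLR attains this rate, and it attains $k^{-1/2}$ if $n\le m+1$. For $m\ge 3$, these results identify exactly the pairs $(m,n)$ for which a locally uniform parametric rate can be guaranteed.

Our second result concerns a fixed distribution. For every $\PP$ and every integer $r\ge2$, we give degrees and moments at which the sample PLR has a non-Gaussian limit law at the rate $k^{-r/(4r-2)}$. The exponents $1/3,\,3/10,\,2/7,\dots$ decrease to $1/4$, so no better exponent holds for all degrees, even pointwise.

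The closest earlier work is on the stability of optimization problems. \citet{robinson} shows by example that solutions need not be Lipschitz in the data when the constraint gradients are dependent. Upper bounds with H\"older exponent $1/2$ are classical, as are programs that attain them \citep{gfrerer,bs}. For semi-infinite programs, \citet{shapiro} gives conditions for Lipschitz stability, and \citet{lmnp} and \citet{klyz} obtain H\"older estimates. In econometrics, \citet{hss} treat inference for linear and quadratic programs with estimated coefficients. Our upper bounds use the standard tools of this literature, and we pass from instability to a statistical bound by the two-point method \citep{lecam,dl}. The new part is the lower bounds. Examples of instability are ordinarily built by choosing the objective and the constraints. Here both are dictated by $\PP$, and only the moment vector is free. We show that for $m+2\le n\le 2m-2$ the three-term recurrence of orthogonal polynomials forces the worst possible instability.

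We apply the results to two constructions in AMS. The first is their density expansion with a Gamma reference, $m=5$ and $n=8$, where we find both the fourth-root minimax rate and a cube-root limit law. The second is their set estimator. For $m\ge2$ and $n\ge m+2$, it converges no faster than $k^{-1/4}$ on an open set of moment vectors.

Section \ref{sec:rates} fixes the notation and states the upper and lower bounds. Section \ref{sec:app} contains the applications, and Section \ref{sec:conclusion} lists what remains open. Facts about orthogonal polynomials and all proofs are in the Appendix.

\section{Rates for constrained polynomial likelihood}\label{sec:rates}

\subsection{Set-up and notation}

Let $D$ be $\reals$, $\reals_+$, or a compact interval. We maintain the following throughout.

\begin{assumption}[Reference distribution]\label{ass:ref}
The probability measure $\PP$ on $D$ has finite moments of all orders and a Lebesgue density that is positive in the interior of $D$.
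\end{assumption}

Write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2_\PP$, and $|\cdot|$ for Euclidean norms. Let $p_0,p_1,\dots$ be the orthonormal polynomials of $\PP$, with positive leading coefficients. Fix an even $n$ and $1\le m\le n$. Denote by $\reals[t]_n$ the polynomials of degree at most $n$, and by $M_n(D)$ the cone of those that are non-negative on $D$. We identify a polynomial with its vector of monomial coefficients.

Let $\bm H$ be the Gram matrix of $1,t,\dots,t^n$, and let $\bm F$ consist of its first $m+1$ rows. For a moment vector $\bm c=[1,c_1,\dots,c_m]^\T$, the PLR solves
\begin{equation}\label{eq:program}
\underset{\xi\in M_n(D)}{\text{minimize }}\ \tfrac12\,\xi^\T\bm H\xi,\quad\text{subject to }\bm F\xi=\bm c.
\end{equation}
Collect the data in $\bm s=(\bm H,\bm F,\bm c)$, with $\bm H$ always symmetric. We call the solution $\xi_{\bm s}$, or $\xi_{\bm c}$ when only $\bm c$ varies. The population values are $\bm s_0$, $\bm c_0$ and $\xi_0$.

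\begin{assumption}[Strict feasibility]\label{ass:slater}
Some polynomial in the interior of $M_n(D)$ has moment vector $\bm c_0$.
\end{assumption}

The directions that leave the moments unchanged form the space
\[
\VV:=\ker\bm F=\operatorname{span}(p_{m+1},\dots,p_n).
\]
Suppose that $\xi\in M_n(D)$ vanishes at finitely many points $z_i\in D$, and that there are multipliers $\alpha_i\ge0$ with
\begin{equation}\label{eq:kkt}
(\xi,u)=\sum_i\alpha_i\,u(z_i)\quad\text{for all }u\in\VV.
\end{equation}
Then $\xi$ is the PLR for its own moments. Indeed, any competitor $\xi+u$ has $u(z_i)\ge0$, so $\norm{\xi+u}^2\ge\norm{\xi}^2+\norm{u}^2$.

Let $\QQ_0$ be any distribution on $D$ with a Lebesgue density, finite moments of all orders, and moment vector $\bm c_0$. Assumption \ref{ass:slater} provides one. We consider two sampling schemes, both covered by the rate assumption in AMS.
\begin{itemize}
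\item Under \emph{$\QQ$-sampling}, $\PP$ is known, and $\bm c_0$ is replaced by the sample moments of $k$ independent draws from $\QQ_0$.
\item Under \emph{$\PP$-sampling}, $\bm c_0$ is known, and $\bm H$ and $\bm F$ are replaced by averages over $k$ independent draws from $\PP$.
\end{itemize}
In both cases the estimated data $\hat{\bm s}_k$ are asymptotically normal at the rate $k^{-1/2}$. The sample PLR is $\hat\xi_k:=\xi_{\hat{\bm s}_k}$, defined arbitrarily if \eqref{eq:program} has no unique solution.

\subsection{Upper bounds}

\begin{proposition}[Stability]\label{pro:upper}
Under Assumptions \ref{ass:ref} and \ref{ass:slater}, there are a constant $C$ and a neighborhood of $\bm s_0$ on which \eqref{eq:program} has a unique solution and the following hold.
\begin{enumerate}
\item[(i)] $\norm{\xi_{\bm s}-\xi_{\tilde{\bm s}}}\le C|\bm s-\tilde{\bm s}|^{1/2}$.
\item[(ii)] Suppose that $n\le m+1$, or that $\xi_0$ has degree $n$ and at most $n-m$ zeros in $D$, counted with multiplicity. Then $\norm{\xi_{\bm s}-\xi_{\tilde{\bm s}}}\le C|\bm s-\tilde{\bm s}|$.
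\item[(iii)] Suppose that $\xi_0$ has degree $n$ and that its zeros in $D$ have multiplicity at most $2r$, where $r\ge1$. Then $\norm{\xi_{\bm s}-\xi_0}\le C|\bm s-\bm s_0|^{r/(2r-1)}$.
\end{enumerate}
\end{proposition}

Part (i) is the classical square-root bound. It gives the sample PLR the rate $k^{-1/4}$, locally uniformly. Part (ii) gives the rate $k^{-1/2}$, also locally uniformly, under a condition that only requires counting zeros. Part (iii) gives the rate $k^{-r/(4r-2)}$ at the single point $\bm s_0$.

\subsection{Lower bounds}

\subsubsection{The minimax rate}

We embed $\QQ_0$ in a smooth parametric family. Choose a bounded function $\bm\psi:D\to\reals^{m+1}$ such that $\int\bm\psi(t)\,[1,t,\dots,t^m]\,d\QQ_0(t)$ is the identity matrix.\footnote{Suitable polynomials of degree at most $m$, multiplied by the indicator of a bounded interval of positive $\QQ_0$-mass, will do.} For $\bm c$ near $\bm c_0$,
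\[
d\QQ_{\bm c}:=\bigl(1+(\bm c-\bm c_0)^\T\bm\psi\bigr)\,d\QQ_0
\]
is a probability distribution with moment vector $\bm c$. A lower bound for this family applies to every model that contains it.

\begin{theorem}[Fourth-root minimax rate]\label{th:minimax}
Let $m\ge3$, and let $n\ge m+2$ be even. The following holds for every $\PP$ satisfying Assumption \ref{ass:ref} if $n\le 2m-2$, and for some such $\PP$ on each $D$ if $n\ge 2m$.

There is a strictly feasible $\bm c_0$, whose PLR has degree $n$ and only double zeros in $D$, with this property. For each choice of $\QQ_0$ and $\bm\psi$ there is $b>0$ such that, for every small neighborhood $U$ of $\bm c_0$ and all large $k$,
\begin{equation}\label{eq:minimax}
\inf_{\tilde\xi_k}\ \sup_{\bm c\in U}\ \QQ_{\bm c}^{\otimes k}\Bigl(\norm{\tilde\xi_k-\xi_{\bm c}}\ge b\,k^{-1/4}\Bigr)\ge\frac13 .
\end{equation}
The infimum is over all estimators, which may use knowledge of $\PP$ and of the family $(\QQ_{\bm c})$.
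\end{theorem}

By Proposition \ref{pro:upper}(i), the local minimax rate at this $\bm c_0$ is exactly $k^{-1/4}$, and the sample PLR attains it. Consequently, for $m\ge3$, the PLR can be estimated locally uniformly at the rate $k^{-1/2}$ for all reference distributions and all strictly feasible moments \emph{if and only if} $n\le m+1$.

For $n\le 2m-2$, the PLR in our proof has $2\lfloor(n-m)/2\rfloor+2$ zeros in $D$, counted with multiplicity. This is the least even number above $n-m$. Interior zeros have even multiplicity, so in this range the count in Proposition \ref{pro:upper}(ii) is sharp for PLRs that vanish only in the interior.

\begin{example}[Four moments and a Gaussian reference]
Let $\PP$ be standard normal, $m=4$ and $n=6$. Put $z=(5-\sqrt{10})^{1/2}$, and let $\xi_0$ be the multiple of
\[
(t^2-z^2)^2(t^2+1)
\]
that integrates to one. Then $p_5(\pm z)=0$ and $p_6(z)=p_6(-z)>0$, while $(\xi_0,p_5)=0$ and $(\xi_0,p_6)>0$. Thus \eqref{eq:kkt} holds, but it determines only the sum of the two multipliers. The proof of Theorem \ref{th:minimax} applies to this $\xi_0$.

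Informally, the two active positivity constraints are tangent. A change of order $\delta$ in the moments makes them cross at an angle of order $\delta$. A further change of order $\delta^2$ then moves the crossing point by order $\delta$. The sample cannot detect the second change when $\delta$ is a small multiple of $k^{-1/4}$.
\end{example}

\subsubsection{Rates at a fixed distribution}

At the moment vector of Theorem \ref{th:minimax} itself, the sample PLR is $\sqrt k$-consistent, by Proposition \ref{pro:upper}(iii) with $r=1$. The next result shows that this pointwise property can fail as well. Odd roots of real numbers are taken to be real.

\begin{theorem}[Non-standard limit laws]\label{th:limit}
Let $r\ge2$ and $m\ge 4r-2$ be integers such that $n=m+r+1$ is even. For every $\PP$ satisfying Assumption \ref{ass:ref}, there is a strictly feasible $\bm c_0$ such that, under either sampling scheme,
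\begin{equation}\label{eq:limit}
k^{r/(4r-2)}\,(\hat\xi_k-\xi_0)\ \xrightarrow{\ d\ }\ \bigl(G^{1/(2r-1)}\bigr)^r\,w .
\end{equation}
Here $G$ is standard normal, and $w\in\VV$ is a non-zero, non-random polynomial whose scale depends on the sampling distribution. Moreover, \eqref{eq:minimax} holds with $k^{-r/(4r-2)}$ in place of $k^{-1/4}$ and with $U=\{\bm c:|\bm c-\bm c_0|\le k^{-1/2}\}$.
\end{theorem}

Every exponent in Proposition \ref{pro:upper}(iii) with $r\ge 2$ is therefore attained under every reference distribution. The slow rate carries over to the fitted expectation $(\hat\xi_k,f)$ of any payoff $f\in L^2_\PP$ with $(w,f)\ne0$. For even $r$, the limiting error in that expectation has a fixed sign.

Such moment vectors are exceptional. The map $\bm c\mapsto\xi_{\bm c}$ is semialgebraic, hence differentiable almost everywhere, so the delta method applies under $\QQ$-sampling at almost every strictly feasible $\bm c$. Theorem \ref{th:minimax} shows how far from uniform the resulting approximation can be.

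\section{Applications}\label{sec:app}

\subsection{Density expansions}

AMS expand a transition density around a Gamma distribution with $m=5$ and $n=8$. Since $8=2\cdot5-2$, Theorem \ref{th:minimax} applies. Under strict feasibility, a PLR of degree eight whose only zero is double can be estimated locally uniformly at the rate $k^{-1/2}$. With two double zeros, the minimax rate can drop to $k^{-1/4}$. The pair $(5,8)$ is outside the range of Theorem \ref{th:limit}, but a separate construction covers it.

\begin{proposition}[Cube-root law]\label{pro:gamma}
Let $\PP$ be a Gamma distribution on $\reals_+$ with any shape parameter, and let $m=5$ and $n=8$. There is a strictly feasible $\bm c_0$ for which the conclusions of Theorem \ref{th:limit} hold with $r=2$. In particular,
\[
k^{1/3}(\hat\xi_k-\xi_0)\ \xrightarrow{\ d\ }\ |G|^{2/3}\,w,\qquad w\neq0 .
\]
\end{proposition}

This moment vector is constructed for the purpose, and its mean and variance need not be those of $\PP$. The numerical illustration in AMS uses exact moments of a jump-diffusion and is not affected.

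\subsection{Set estimation}

AMS collect the coefficients of the polynomial, the positive semidefinite matrices that certify its positivity, and all Lagrange multipliers in a vector $\bm\theta$. They restrict $\bm\theta$ to a large ball. The set $\Theta_*$ consists of the solutions of the population optimality equations. The estimator $\widehat\Theta_k$ consists of the vectors whose residual in the sample equations has norm at most $\delta_k$. For $\delta_k$ a large multiple of $k^{-1/2}$, they assert that the Hausdorff distance $d_H(\widehat\Theta_k,\Theta_*)$ is of order $k^{-1/2}$. This fails even away from the exceptional points above.

\begin{proposition}[Set rate]\label{pro:set}
Let Assumption \ref{ass:ref} hold, let $m\ge2$, and let $n\ge m+2$ be even. Consider the strictly feasible $\bm c_0$ whose PLR has degree $n$ and exactly one zero in $D$, which is interior and double. They form a non-empty open set of moment vectors. For each of them, if the ball is large enough, there is $b>0$ such that
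\[
d_H(\widehat\Theta_k,\Theta_*)\ge b\sqrt{\delta_k}\qquad\text{whenever }0<\delta_k\le b\text{ and }|\hat{\bm s}_k-\bm s_0|\le b\,\delta_k .
\]
\end{proposition}

For $\delta_k$ a large multiple of $k^{-1/2}$, the condition holds with probability close to one. The distance is then at least of order $k^{-1/4}$, although $\hat\xi_k$ is $\sqrt k$-consistent at these points. The argument in AMS needs the residual to grow linearly with the distance from $\Theta_*$. We exhibit a curve along which it grows only quadratically, a phenomenon familiar from error bounds for semidefinite systems \citep{sturm}.

\section{Conclusion}\label{sec:conclusion}

Requiring positivity together with exact moment matching can halve the exponent in the rate of estimation. In one dimension and for $m\ge3$, this happens for some reference distribution exactly when $n\ge m+2$, and for all of them when also $n\le2m-2$. The loss belongs to the population PLR as a function of the moments, so no other estimator of it avoids the loss.

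We have not settled the case $m\le2$, nor determined which reference distributions admit the fourth-root rate when $n\ge2m$. The corresponding classification in several dimensions is also open.

\appendix

\section{Orthogonal and positive polynomials}\label{sec:op}

We use the following classical facts \citep[Chapter III]{szego}.
\begin{enumerate}
\item[(O1)] There is a recurrence $tp_i=a_{i+1}p_{i+1}+b_ip_i+a_ip_{i-1}$ with $a_i>0$. The zeros of $p_j$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal $b_0,\dots,b_{j-1}$ and off-diagonal $a_1,\dots,a_{j-1}$.
\item[(O2)] The zeros of $p_j$ are simple and interior to $D$. Both $p_{j-1}$ and $p_{j+1}$ strictly alternate in sign along them.
\item[(O3)] Gauss quadrature on the zeros of $p_j$ has positive weights and is exact on $\reals[t]_{2j-1}$.
\item[(O4)] $p_{j+1}'p_j-p_{j+1}p_j'>0$ on $\reals$. Hence, if $n\ge m+2$, the forms $u\mapsto u(z)$ and $u\mapsto u'(z)$ are linearly independent on $\VV$ for each real $z$.
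\item[(O5)] A non-zero polynomial orthogonal to $\reals[t]_m$ changes sign at $m+1$ or more interior points of $D$.
\end{enumerate}

Let $\Omega$ be the closure of $\arctan D$. For $\omega\in\Omega$, define the linear form $e_\omega(\xi):=\cos^n(\omega)\,\xi(\tan\omega)$ on $\reals[t]_n$. It is a trigonometric polynomial in $\omega$, so it extends to $\omega=\pm\pi/2$. The cone $M_n(D)$ is defined by the inequalities $e_\omega\ge0$, and its interior by the strict inequalities. Since $\Omega$ is compact and $e_\omega((1+t^2)^{n/2})=1$, the $e_\omega$ generate a closed convex cone. Every $\nu$ in the dual cone of $M_n(D)$ therefore has the form
\begin{equation}\label{eq:dualcone}
\nu=\int_\Omega e_\omega\,d\pi(\omega),\qquad\pi\ge0,\quad\pi(\Omega)=\nu\bigl((1+t^2)^{n/2}\bigr).
\end{equation}

If $\xi_0\in M_n(D)$ has degree $n$, then all polynomials close enough to $\xi_0$ are positive on $D$ outside any fixed neighborhood of its zeros. Considering $\xi_0+\epsilon u$ for small $\epsilon>0$ gives the following test.
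\begin{enumerate}
\item[(S)] If $\xi_0\in M_n(D)$ has degree $n$ and some $u\in\VV$ is positive at all its zeros in $D$, then the moments of $\xi_0$ are strictly feasible.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes positive constants that may change from line to line.

\subsection*{Proposition \ref{pro:upper}}

\begin{proof}
Near $\bm s_0$, the matrix $\bm H$ is uniformly positive definite and $\bm F$ has full row rank. Correcting the polynomial in Assumption \ref{ass:slater} by a right inverse of $\bm F$ gives a feasible $\bar\xi$ that depends smoothly on $\bm s$ and is the center of a ball of fixed radius $\rho$ in $M_n(D)$. Hence $\xi=\xi_{\bm s}$ exists, is unique and bounded, and has multipliers $\bm\eta$ and $\nu$, with $\nu$ in the dual cone, such that
\[
\bm H\xi=\bm F^\T\bm\eta+\nu,\qquad\nu(\xi)=0.
\]
Since $\rho|\nu|\le\nu(\bar\xi)=(\bar\xi-\xi)^\T\bm H\xi$, all multipliers are uniformly bounded.

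Mark the corresponding objects at $\tilde{\bm s}$ by a tilde. Write $\Delta\xi=\tilde\xi-\xi$, and so on, and put $\epsilon=|\tilde{\bm s}-\bm s|\le1$. Subtracting the two systems gives
\begin{equation}\label{eq:diff}
\bm H\Delta\xi=\bm F^\T\Delta\bm\eta+\Delta\nu+O(\epsilon),\qquad\bm F\Delta\xi=O(\epsilon).
\end{equation}
Pair the first equation with $\Delta\xi$, and use $\Delta\nu(\Delta\xi)=-\nu(\tilde\xi)-\tilde\nu(\xi)\le-\tilde\nu(\xi)$. For any choice of multipliers at the two points,
\begin{equation}\label{eq:basic}
|\Delta\xi|^2+\tilde\nu(\xi)\le C\epsilon\,\bigl(|\Delta\xi|+|\Delta\bm\eta|\bigr).
\end{equation}
As $\tilde\nu(\xi)\ge0$ and the last factor is bounded, this proves (i).

\emph{Part (ii).} Suppose first that $n\le m+1$. Let $\xi^\star$ be the minimizer without the positivity constraint, a smooth function of $\bm s$. The equations $\bm F\xi=\bm c$ define a line or a point. So $\xi$ is the feasible point of the segment from $\bar\xi$ to $\xi^\star$ that is nearest to $\xi^\star$, that is,
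\[
\xi=\bar\xi+\frac{\xi^\star-\bar\xi}{\max\bigl\{1,\ \max_{\omega\in\Omega}e_\omega(\bar\xi-\xi^\star)/e_\omega(\bar\xi)\bigr\}}.
\]
This is Lipschitz in $\bm s$.

In the other case, write $\xi_0=Z_0g_0$. Here $Z_0\ge0$ on $D$ collects the zeros in $D$ and has degree $j\le n-m$, and $g_0\ge(1+|t|)^{n-j}/C$ on $D$. The factors are coprime. The product map on $(Z_0+\reals[t]_{j-1})\times\reals[t]_{n-j}$ therefore has an invertible derivative at $(Z_0,g_0)$. Thus $\xi=Zg$ and $\tilde\xi=\tilde Z\tilde g$, with factors close to $Z_0$ and $g_0$, and with $|\tilde Z-Z|\le C|\Delta\xi|$.

Let $\lambda\in\reals[t]_m$ have coefficient vector $\Delta\bm\eta$. Since $m\le n-j$, both $Z(g\pm h\lambda)$ lie in $M_n(D)$ for small $h$. Hence $\nu(Z\lambda)=0$, and likewise $\tilde\nu(\tilde Z\lambda)=0$. It follows that
\[
|\Delta\nu(Z\lambda)|=|\tilde\nu((Z-\tilde Z)\lambda)|\le C|\Delta\xi|\,|\Delta\bm\eta|.
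\]
The quadratic form $\Delta\bm\eta\mapsto\Delta\bm\eta^\T\bm F(Z\lambda)$ is close to the positive definite form $\int Z_0\lambda^2d\PP$, so it is at least $|\Delta\bm\eta|^2/C$. Pairing \eqref{eq:diff} with $Z\lambda$ now gives $|\Delta\bm\eta|\le C(|\Delta\xi|+\epsilon)$. By \eqref{eq:basic}, $|\Delta\xi|\le C\epsilon$.

\emph{Part (iii).} Take $\bm s=\bm s_0$ and put $\gamma=\tilde\nu(\xi_0)$. By (ii), we may assume that $\xi_0$ has zeros $z_i$ in $D$. Let $\omega_i=\arctan z_i$. Then $e_\omega(\xi_0)\ge\min_i|\omega-\omega_i|^{2r}/C$ on $\Omega$. Represent $\tilde\nu$ as in \eqref{eq:dualcone}, and move all mass to the nearest $\omega_i$. H\"older's inequality yields $\tilde a_i\ge0$ with
\begin{equation}\label{eq:move}
\Bigl|\tilde\nu-\sum_i\tilde a_ie_{\omega_i}\Bigr|\le C\gamma^{1/(2r)}.
\end{equation}
Applied at $\tilde{\bm s}=\bm s_0$, where $\gamma=0$, this shows that the multipliers at $\bm s_0$ are given exactly by the solutions of the finite linear system
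\[
\bm F^\T\bm\eta+\sum_ia_ie_{\omega_i}=\bm H\xi_0,\qquad a_i\ge0 .
\]
In general, $(\tilde{\bm\eta},\tilde a)$ solves this system up to a residual of at most $C(\gamma^{1/(2r)}+|\Delta\xi|+\epsilon)$. The distance to the solution set of a consistent finite linear system is at most a constant times the residual \citep{hoffman}. Choosing the nearest solution in \eqref{eq:basic} gives
\[
|\Delta\xi|^2+\gamma\le C\epsilon\,\bigl(|\Delta\xi|+\epsilon+\gamma^{1/(2r)}\bigr).
\]
By Young's inequality, $|\Delta\xi|^2\le C\epsilon^{2r/(2r-1)}$.
\end{proof}

\subsection*{Theorem \ref{th:minimax}}

We need three lemmas. The first is the standard two-point bound.

\begin{lemma}[Two points]\label{lem:lecam}
There is $\epsilon_0>0$ with the following property. If $\bm c$ and $\tilde{\bm c}$ are near $\bm c_0$ and $|\bm c-\tilde{\bm c}|\le\epsilon_0k^{-1/2}$, then every estimator has error at least $\frac12\norm{\xi_{\bm c}-\xi_{\tilde{\bm c}}}$ with probability at least $1/3$ under one of $\QQ_{\bm c}^{\otimes k}$ and $\QQ_{\tilde{\bm c}}^{\otimes k}$.
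\end{lemma}

\begin{proof}
Since $\bm\psi$ is bounded, the $\chi^2$ divergence between $\QQ_{\bm c}$ and $\QQ_{\tilde{\bm c}}$ is at most $C|\bm c-\tilde{\bm c}|^2$. For the products it is at most $e^{C\epsilon_0^2}-1$. Their total variation distance is thus at most $1/3$ for small $\epsilon_0$. The two events on which the estimator is strictly within the stated distance of $\xi_{\bm c}$, respectively $\xi_{\tilde{\bm c}}$, are disjoint. So the two error probabilities sum to at least $2/3$.
\end{proof}

\begin{lemma}[Prescribed zeros]\label{lem:zeros}
Let $z_i$ be finitely many distinct interior points of $D$, with $p_n(z_i)>0$ for at least one $i$. Let $Z=\prod_i(t-z_i)^{2r_i}$, where $r_i\ge1$ and $\deg Z\le m<n$. Then there is $\xi_0=Zg$ of degree $n$, with $g>0$ on $\reals$ and $(\xi_0,1)=1$, that satisfies \eqref{eq:kkt} with all $\alpha_i>0$.
\end{lemma}

\begin{proof}
Put $K_z=\sum_{l=m+1}^np_l(z)p_l$, so that $(K_z,u)=u(z)$ for $u\in\VV$. Choose $\alpha_i>0$ with $\sum_i\alpha_ip_n(z_i)>0$. Divide with remainder:
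\[
\sum_i\alpha_iK_{z_i}=Zg_1+R,\qquad\deg R<\deg Z.
\]
The quotient $g_1$ has even degree $n-\deg Z$ and a positive leading coefficient. So $g=g_1+A>0$ on $\reals$ for a large constant $A$. The difference $Zg-\sum_i\alpha_iK_{z_i}=AZ-R$ lies in $\reals[t]_m$, which is orthogonal to $\VV$. This proves \eqref{eq:kkt}. Finally, divide $g$ and the $\alpha_i$ by $(Zg,1)$.
\end{proof}

For the third lemma, let $\xi_0\in M_n(D)$ have degree $n$ and integral one, and suppose that its zeros in $D$ are interior double zeros $z_1,\dots,z_q$. Define
\[
\TT:=\{u\in\reals[t]_n:u(z_i)=0\text{ for all }i\},\qquad\WW:=\TT\cap\VV.
\]
For a vector $\alpha$ with positive entries, define the inner product
\[
\BB_\alpha(f,u):=(f,u)+\sum_i\frac{\alpha_i}{\xi_0''(z_i)}\,f'(z_i)\,u'(z_i).
\]

\begin{lemma}[Two multipliers]\label{lem:two}
Suppose that \eqref{eq:kkt} holds for $\xi_0$ with each of two positive vectors $\alpha$ and $\tilde\alpha$. Suppose also that the orthogonal complements of $\WW$ in $\TT$ under $\BB_\alpha$ and $\BB_{\tilde\alpha}$ differ. Then \eqref{eq:minimax} holds at the moment vector $\bm c_0$ of $\xi_0$.
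\end{lemma}

\begin{proof}
We first show that every $f\in\TT$ that is $\BB_\alpha$-orthogonal to $\WW$ is tangent to a smooth curve of solutions. For $\xi$ near $\xi_0$, let $z_i(\xi)$ be the critical point of $\xi$ near $z_i$. Define
\[
\Phi(\xi,a):=\Bigl(u\mapsto(\xi,u)-\sum_ia_iu(z_i(\xi)),\ \ \bigl[\xi(z_i(\xi))\bigr]_{i=1}^q\Bigr),
\]
where the first component is a linear form on $\reals[t]_n$. The derivative of $z_i(\xi)$ at $\xi_0$ in a direction $f$ is $-f'(z_i)/\xi_0''(z_i)$. Hence the derivative of $\Phi$ at $(\xi_0,\alpha)$ is
\[
\Phi'(f,\dot a)=\Bigl(u\mapsto\BB_\alpha(f,u)-\sum_i\dot a_iu(z_i),\ \ \bigl[f(z_i)\bigr]_{i=1}^q\Bigr).
\]
If this vanishes, then $u=f$ gives $\BB_\alpha(f,f)=0$, so $f=0$ and then $\dot a=0$. Thus $\Phi$ is a local diffeomorphism.

Now let $f\in\TT$ be $\BB_\alpha$-orthogonal to $\WW$. On $\VV$, the form $\BB_\alpha(f,\cdot)$ vanishes on the common kernel of the evaluations at the $z_i$. It therefore equals $u\mapsto\sum_i\dot a_iu(z_i)$ there, for some $\dot a$. Put
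\[
(\xi_\delta,a_\delta):=\Phi^{-1}\bigl(\Phi(\xi_0,\alpha)+\delta\,\Phi'(f,\dot a)\bigr).
\]
The first component of $\Phi(\xi_\delta,a_\delta)$ vanishes on $\VV$, and the second is zero. For small $\delta$, the polynomial $\xi_\delta$ is convex with minimum zero near each $z_i$, and it is positive elsewhere on $D$. It satisfies \eqref{eq:kkt} with $a_\delta>0$. So $\xi_\delta=\xi_0+\delta f+O(\delta^2)$ solves \eqref{eq:program} for its own moments.

The two complements have the same dimension, so we can take $f$ in the first but not in the second. There is then a non-zero $w\in\WW$ such that $f+w$ is $\BB_{\tilde\alpha}$-orthogonal to $\WW$. The same construction with $\tilde\alpha$ and $f+w$ gives solutions $\tilde\xi_\delta$ with
\[
\tilde\xi_\delta-\xi_\delta=\delta w+O(\delta^2).
\]
Since $(w,1)=0$, this relation persists when both polynomials are divided by their integrals. Since $w\in\VV$, their moment vectors then differ by $O(\delta^2)$, and both tend to $\bm c_0$. Apply Lemma \ref{lem:lecam} with $\delta$ a small multiple of $k^{-1/4}$.
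\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax} for $n\le 2m-2$]
Put $\ell=\lfloor(n-m)/2\rfloor\ge1$, $q=\ell+1$ and $j=n-\ell$. Then $2q\le n-m+2\le m<j<n$, so $p_j$ and $p_{j+1}$ belong to $\VV$. Running the recurrence (O1) upward and downward from $j$ gives
\[
p_{j\pm i}\equiv R_{\pm i}\,p_{j+1}\pmod{p_j},\qquad\deg R_{\pm i}=i-1,\quad1\le i\le\ell.
\]
All indices $m+1,\dots,n$ are within $\ell$ of $j$. Therefore the restriction of $\VV$ to the zeros of $p_j$ has dimension at most $\ell<q$.

Since $R_\ell\ne0$ has degree less than $j$, (O2) shows that $p_n$ does not vanish at all zeros of $p_j$. Since $n\le2j-1$ and $(p_n,1)=0$, (O3) then provides a zero $z_1$ of $p_j$ with $p_n(z_1)>0$. By (O2), $p_{j+1}$ has the sign of $p_{j+1}(z_1)$ at no fewer than $\lfloor j/2\rfloor\ge q$ zeros of $p_j$. Choose distinct $z_1,\dots,z_q$ among them.

Lemma \ref{lem:zeros} with $Z=\prod_i(t-z_i)^2$ gives $\xi_0$ and $\alpha>0$. Test (S) applies with $u=\pm p_{j+1}$. By the dimension bound, there is a non-zero $\sigma\in\reals^q$ with $\sum_i\sigma_iu(z_i)=0$ on $\VV$. Scale it so that $\tilde\alpha=\alpha+\sigma$ is positive. Then $\tilde\alpha$ also satisfies \eqref{eq:kkt}.

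Fix $l$ with $\sigma_l\ne0$. Choose $f_1\in\VV$ such that $(f_1,u)=-\alpha_lu'(z_l)/\xi_0''(z_l)$ for all $u\in\VV$. Since $2q\le m$, Hermite interpolation gives $f\in f_1+\reals[t]_m$ with $f(z_i)=0$ for all $i$, with $f'(z_l)=1$, and with $f'(z_i)=0$ for $i\ne l$. Then $f\in\TT$ and $\BB_\alpha(f,\cdot)=0$ on $\WW$. But $p_j\in\WW$, and
\[
\BB_{\tilde\alpha}(f,p_j)=\sigma_l\,p_j'(z_l)/\xi_0''(z_l)\ne0 .
\]
Lemma \ref{lem:two} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax} for $n\ge 2m$]
Put $q=n/2\ge m\ge3$. We first obtain two multipliers for a discrete measure and then deform that measure into one with a density. We omit normalizations. Multiplying the measure or $\xi_0$ by a positive constant, and the multipliers by the same constant, preserves \eqref{eq:kkt} and the two orthogonal complements.

\emph{Step 1: a discrete measure.} Take $z_1<\dots<z_q$, and put $v=\prod_i(t-z_i)$ and $\xi_0=v^2$. Let $\lambda_1$ be monic of degree $m$ with simple real zeros: two in $(z_1,z_2)$, one to the right of $z_q$, and $m-3$ to the left of $z_1$. Then $\lambda_1(z_i)<0$ for all $i$.

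Let $\lambda_0=A\lambda_1$ with $A$ large. The polynomial $\xi_0-\lambda_0$ has a zero near each zero of $\lambda_1$. Since $n>m$, it has one more further to the right. Discard one of the two chosen zeros in $(z_1,z_2)$, call the remaining $m$ zeros $y_1,\dots,y_m$, and put $Y=\prod_j(t-y_j)$. We have
\begin{equation}\label{eq:config}
\lambda_0(z_i)<0,\qquad\lambda_0(y_j)=\xi_0(y_j),\qquad Y(z_1)Y(z_2)<0 .
\end{equation}
The $q+m$ points are distinct. After an affine change of variable, they are interior to $D$. The discrete measure puts unit mass at each of them.

\emph{Step 2: a sign property.} For $(u,\tilde u)\in\TT\times\TT$, put $\phi=(\xi_0-\lambda_0)u+Y\tilde u$. Let $E$ be the space of pairs such that $u(y_j)=\tilde u(y_j)=0$ for all $j$ and $\phi'(z_i)=0$ for all $i$. We claim that only the zero pair in $E$ has $\phi\ge0$ on $D$.

For a pair in $E$, write $u=vYa$ and $\tilde u=vYb$ with $a,b\in\reals[t]_{q-m}$. The conditions $\phi'(z_i)=0$ say that $Yb-\lambda_0a$ vanishes at every $z_i$. Its degree is at most $q$, so it equals $\rho v$ for a constant $\rho$. Hence
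\[
\phi=v^2\,Y\,(va+\rho).
\]
If $\phi\ge0$, then $\rho Y(z_i)\ge0$ for all $i$, so $\rho=0$ by \eqref{eq:config}. Then $Yva\ge0$, so $a$ vanishes at all $q+m$ simple zeros of $Yv$. Thus $a=0$, and then $b=0$. This proves the claim.

Let $g$ range over the positive continuous functions on $D$ with finite moments of all orders. The forms $(u,\tilde u)\mapsto\int_D\phi g\,dt$ make up a convex cone in the dual space $E^*$. By the claim, this cone lies in no closed half-space through the origin, so it is all of $E^*$. We can therefore choose $g_1,\dots,g_J$, with $J\ge1$, whose forms span $E^*$ and sum to zero.

\emph{Step 3: deformation.} For $\zeta\in\reals^q$, $\eta\in\reals$ and $\epsilon\in\reals^J$, define
\[
I(f):=\sum_{x\in\{\zeta_1,\dots,\zeta_q,y_1,\dots,y_m\}}\frac12\int_{-1}^1f(x+\eta\tau)\,d\tau+\sum_{l=1}^J\epsilon_l\int_Dfg_l\,dt .
\]
For $\lambda,\mu\in\reals[t]_m$, consider the equations
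\begin{equation}\label{eq:deform}
I\bigl((\xi_0-\lambda)u+\mu\tilde u\bigr)=0\quad\text{for all }(u,\tilde u)\in\TT\times\TT.
\end{equation}
The left side defines a polynomial map from $(\lambda,\mu,\zeta,\eta,\epsilon)$ to $(\TT\times\TT)^*$. It vanishes at $(\lambda_0,Y,z,0,0)$, and its derivative there is
\[
-\sum_j\dot\lambda(y_j)u(y_j)+\sum_j\dot\mu(y_j)\tilde u(y_j)+\sum_i\dot\zeta_i\,\phi'(z_i)+\sum_l\dot\epsilon_l\int_D\phi g_l\,dt .
\]
The first three sums produce exactly the forms that vanish on $E$. By the choice of the $g_l$, the derivative is onto, and its kernel contains a vector with $\dot\eta=\dot\epsilon_1=\dots=\dot\epsilon_J=1$. The implicit function theorem gives a smooth curve of solutions of \eqref{eq:deform}, indexed by $h$, with this tangent at $h=0$. For small $h>0$, both $\eta$ and all $\epsilon_l$ are positive. So $I=I_h$ is integration against a multiple of a distribution satisfying Assumption \ref{ass:ref}.

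By \eqref{eq:deform}, there are continuous $\alpha(h)$ and $\sigma(h)$ such that, for all $u\in\reals[t]_n$,
\[
I_h\bigl((\xi_0-\lambda_h)u\bigr)=\sum_i\alpha_i(h)u(z_i),\qquad I_h(\mu_hu)=\sum_i\sigma_i(h)u(z_i).
\]
Here $\alpha_i(0)=-\lambda_0(z_i)>0$ and $\sigma_i(0)=Y(z_i)$. For a small fixed $\kappa>0$ and all small $h$, both $\alpha(h)$ and $\tilde\alpha(h)=\alpha(h)+\kappa\sigma(h)$ are positive and satisfy \eqref{eq:kkt}.

\emph{Step 4: strict feasibility.} Let $\VV_h$ consist of the $u\in\reals[t]_n$ with $I_h(uf)=0$ for all $f\in\reals[t]_m$, and let $\WW_h=\TT\cap\VV_h$. The discrete measure has more than $m$ atoms, so these $m+1$ conditions are independent at $h=0$. Hence $\VV_h\to\VV_0$.

By \eqref{eq:config}, we can choose values $u(z_i)>0$ with $\sum_iu(z_i)Y(z_i)=0$. Next choose the values $u(y_j)$ so that $I_0(uf)=0$ for $f\in\reals[t]_{m-1}$. Interpolation at these $q+m\le n$ points gives $u\in\VV_0$. So $\VV_h$ contains a polynomial that is positive at all $z_i$ when $h$ is small, and (S) applies.

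\emph{Step 5: the complements differ.} We have $\WW_0=vY\,\reals[t]_{q-m}$. The non-zero vector $\sigma(h)$ is a linear relation among the evaluations at the $z_i$ on $\VV_h$, so
\[
\dim\WW_h\ge(n-m)-(q-1)=\dim\WW_0 .
\]
Limits of elements of $\WW_h$ lie in $\WW_0$. Therefore $\WW_h\to\WW_0$. At $h=0$, the forms $\BB_\alpha$ and $\BB_{\tilde\alpha}$ are still positive definite on $\TT$, since a null vector would be a multiple of $v^2$ that vanishes at $y_1$. It thus suffices to show that the complements differ at $h=0$.

For $f\in\TT$ and $b\in\reals[t]_{q-m}$, we have at $h=0$
\[
\BB_\alpha(f,vYb)=\sum_i\alpha_i\,b(z_i)\,d_i\,f'(z_i),\qquad d_i=\frac{v'(z_i)Y(z_i)}{\xi_0''(z_i)}\ne0 .
\]
The numbers $f'(z_i)$ can be prescribed freely. If the complements were equal, then for each $b$ there would be $\tilde b\in\reals[t]_{q-m}$ with $\alpha_ib(z_i)=\tilde\alpha_i\tilde b(z_i)$ for all $i$. Take $b\ne0$ with $q-m$ distinct zeros among $z_3,\dots,z_q$. Then $\tilde b$ has the same zeros and is a multiple of $b$. This forces $\tilde\alpha_1/\alpha_1=\tilde\alpha_2/\alpha_2$, which contradicts $Y(z_1)Y(z_2)<0$. Lemma \ref{lem:two} now applies for every small $h>0$.
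\end{proof}

\subsection*{Theorem \ref{th:limit}}

\begin{lemma}[A multiple zero]\label{lem:flat}
Let $r\ge2$, and let $\xi_0\in M_n(D)$ have degree $n$ and integral one. Suppose that its zeros in $D$ are interior points $z_0,\dots,z_q$, where $z_0$ has multiplicity $2r$ and the others are double. Suppose that \eqref{eq:kkt} holds with all $\alpha_i>0$. Finally, suppose that the evaluations at $z_0,\dots,z_q$ are linearly independent on $\VV$, and that their common kernel is spanned by a polynomial $w$ with a zero of exact order $r$ at $z_0$. Then the moments of $\xi_0$ are strictly feasible and satisfy the conclusions of Theorem \ref{th:limit}, with a non-zero multiple of $w$.
\end{lemma}

\begin{proof}
Choose $u_0,\dots,u_q\in\VV$ with $u_i(z_i)=1$ and $u_i(z_j)=0$ for $j\ne i$. Test (S) applies with $u=\sum_iu_i$. By subtracting combinations of the $u_i$, choose a linear right inverse $L$ of $\bm F$ whose values vanish at all $z_i$.

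\emph{Rescaling.} Let $h\downarrow0$ along a sequence, and let $\bm s_h=\bm s_0+h^{2r-1}(\dot{\bm s}+o(1))$, where $\dot{\bm s}=(\dot{\bm H},\dot{\bm F},\dot{\bm c})$. Every polynomial in $\reals[t]_n$ can be written uniquely as
\[
\xi=\xi_0+L\bm e+v,\qquad v=h^r\sigma w+h^{2r}\sum_iy_iu_i .
\]
The constraint $\bm F_h\xi=\bm c_h$ determines $\bm e$ from $v$. It gives $\bm e=\bm e_h+O(h^{2r-1}\norm v)$, where
\[
\bm e_h=(\bm F_hL)^{-1}(\bm c_h-\bm F_h\xi_0)=h^{2r-1}\bigl(\dot{\bm c}-\dot{\bm F}\xi_0+o(1)\bigr).
\]
Suppose that $\norm v=O(h^r)$. By \eqref{eq:kkt} and $3r-1>2r$, the objective equals a term independent of $v$ plus
\begin{equation}\label{eq:objective}
h^{2r}\sum_i\alpha_iy_i+\tfrac12\norm v^2+o(h^{2r}).
\end{equation}

Put $A=\xi_0^{(2r)}(z_0)/(2r)!>0$, $B=w^{(r)}(z_0)/r!\ne0$, and $\beta=\bigl(L(\dot{\bm c}-\dot{\bm F}\xi_0)\bigr)'(z_0)$. For bounded $(\sigma,y)$, and locally uniformly in $\tau$,
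\begin{equation}\label{eq:profiles}
\begin{aligned}
h^{-2r}\xi(z_0+h\tau)&=A\tau^{2r}+\sigma B\tau^r+\beta\tau+y_0+o(1),\\
h^{-2r}\xi(z_i+h^r\tau)&=\tfrac12\xi_0''(z_i)\tau^2+\sigma w'(z_i)\tau+y_i+o(1),\qquad i\ge1 .
\end{aligned}
\end{equation}
As long as the argument of $\xi$ stays in a small fixed neighborhood of the zero, the left sides are at least $\tau^{2r}/C-C(1+|\tau|^r)$ and $\tau^2/C-C(1+|\tau|)$, respectively. Outside these neighborhoods, $\xi$ is positive on $D$ for small $h$. So any fixed $(\sigma,y)$ whose limiting polynomials in \eqref{eq:profiles} are positive on $\reals$ is feasible for small $h$.

\emph{The limit problem.} Let $(\sigma_h,y_h)$ correspond to $\xi_{\bm s_h}$. Proposition \ref{pro:upper}(iii) gives $\norm v=O(h^r)$, so $\sigma_h$ is bounded. Also $y_{h,i}=h^{-2r}\xi_{\bm s_h}(z_i)\ge0$. Comparison in \eqref{eq:objective} with one fixed feasible pair shows that $y_h$ is bounded.

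Every limit point of $(\sigma_h,y_h)$ makes the limiting polynomials in \eqref{eq:profiles} non-negative. Conversely, any pair with this property becomes feasible for small $h$ after an arbitrarily small increase of the $y_i$. Every limit point therefore minimizes $\sum_i\alpha_iy_i+\frac12\sigma^2\norm w^2$ among such pairs. Eliminating $y$ shows that its first coordinate minimizes
\[
J_\beta(\sigma)=\frac{\sigma^2}2\Bigl(\norm w^2+\sum_{i\ge1}\frac{\alpha_iw'(z_i)^2}{\xi_0''(z_i)}\Bigr)-\alpha_0\min_{\tau\in\reals}\bigl(A\tau^{2r}+\sigma B\tau^r+\beta\tau\bigr).
\]
This function is non-negative and strongly convex. Thus $\sigma_h$ converges to its unique minimizer $\sigma(\beta)$.

Since $J_0(0)=0$, we have $\sigma(0)=0$. For $\beta=1$ and $\sigma=0$, the inner minimum is attained at a unique point $\tau_0\ne0$. So $J_1'(0)=-\alpha_0B\tau_0^r\ne0$, and $\kappa:=\sigma(1)\ne0$. For real $x\ne0$, the substitution $\tau\mapsto x\tau$ gives $J_{x^{2r-1}}(x^r\sigma)=x^{2r}J_1(\sigma)$. We conclude that
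\begin{equation}\label{eq:expansion}
h^{-r}(\xi_{\bm s_h}-\xi_0)\to\kappa\,\bigl(\beta^{1/(2r-1)}\bigr)^r\,w .
\end{equation}

\emph{Sampling.} Take $h=k^{-1/(4r-2)}$. By the central limit theorem and Skorokhod's representation, \eqref{eq:expansion} holds in distribution for $\hat\xi_k$, with $\beta$ centered normal. Let $\lambda\in\reals[t]_m$ be the polynomial whose coefficient vector represents the form $\bm e\mapsto(L\bm e)'(z_0)$. The variance of $\beta$ is $\operatorname{Var}_{\QQ_0}(\lambda)$ under $\QQ$-sampling and $\operatorname{Var}_\PP(\lambda\xi_0)$ under $\PP$-sampling.

If $f\in\reals[t]_n$ vanishes at all $z_i$, then $f-L\bm Ff$ is a multiple of $w$. As $w'(z_0)=0$, this gives $(\lambda,f)=f'(z_0)$. The choice $f=\prod_i(t-z_i)$ shows that $\lambda\ne0$. The choice $f=\xi_0$ shows that $(\lambda,\xi_0)=0$. So $\lambda$ is not constant, and both variances are positive. This proves \eqref{eq:limit}.

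Finally, choose $\dot{\bm c}$ with first entry zero, with $|\dot{\bm c}|\le\min(\epsilon_0,1)$, and with $(L\dot{\bm c})'(z_0)\ne0$. This is possible because $\lambda$ is not constant. Lemma \ref{lem:lecam} and \eqref{eq:expansion}, applied to $\bm c_0$ and $\bm c_0+k^{-1/2}\dot{\bm c}$, give the bound for all estimators.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Here $\dim\VV=r+1$. The Wronskian of any block of consecutive polynomials among $p_{m+1},\dots,p_n$ is a non-zero polynomial. Choose an interior point $z_0$ with $p_n(z_0)>0$ at which none of these Wronskians vanishes. Then:
\begin{enumerate}
\item[(W)] No non-zero combination of $l$ consecutive polynomials among $p_{m+1},\dots,p_n$ vanishes to order $l$ or more at $z_0$.
\end{enumerate}
In particular, there is $w\in\VV$ with a zero of exact order $r$ at $z_0$, and $\deg w=n$. By (O5), $w$ has at least $m+1$ distinct zeros in the interior of $D$. We claim that only multiples of $w$ in $\VV$ vanish at all its interior zeros.

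Otherwise, subtracting a multiple of $w$ yields a non-zero $u\in\VV$ of degree less than $n$ that vanishes at all of them. The greatest common divisor $g$ of $u$ and $w$ has degree $n-d$, with $1\le d\le r$. The polynomials $u/g$ and $w/g$ are coprime, of degree less than $d$ and equal to $d$, respectively. By B\'ezout's identity and division by $w/g$, each $f\in\reals[t]_{m+d}$ has the form
\[
f=f_1\,u/g+f_2\,w/g,\qquad\deg f_1<d\le m,\quad\deg f_2\le m .
\]
Hence $(g,f)=(u,f_1)+(w,f_2)=0$. So the non-zero polynomial $g$ is a combination of the $r+1-2d$ consecutive polynomials $p_{m+d+1},\dots,p_{n-d}$. But $g$ vanishes at $z_0$ to order at least $r-d\ge r+1-2d$. This contradicts (W) and proves the claim.

The evaluations at the interior zeros of $w$ thus span a space of forms of dimension $r$ on $\VV$. Evaluation at $z_0$ is non-zero, so it extends to a basis of evaluations at zeros $z_0,z_1,\dots,z_{r-1}$. Apply Lemma \ref{lem:zeros} to
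\[
Z=(t-z_0)^{2r}\prod_{i=1}^{r-1}(t-z_i)^2,\qquad\deg Z=4r-2\le m .
\]
The resulting $\xi_0$ satisfies the hypotheses of Lemma \ref{lem:flat}.
\end{proof}

\subsection*{Proposition \ref{pro:gamma}}

\begin{proof}
We verify the hypotheses of Lemma \ref{lem:flat} with $r=2$ and $q=1$. By rescaling, let $\PP$ have unit scale and shape $\varsigma>0$, and put $\mu=\varsigma+7$. The Laguerre recurrence has $b_i=2i+\varsigma$ and $a_i^2=i(i+\varsigma-1)$. Rodrigues' formula and integration by parts show that $(f,p_7)$ is a fixed positive multiple of $\mathbb E f^{(7)}(X)$ for polynomials $f$, where $X$ is Gamma with mean and variance $\mu$ \citep[Section 5.1]{szego}.

\emph{Step 1: a starting polynomial.} Let $\bm J$ be the matrix in (O1) for $j=7$. The last diagonal entry of $(\bm J-\mu\bm I)^2$ is $25+6(\varsigma+5)=6\mu+13$. So $p_7$ has a zero $x_*$ with $(x_*-\mu)^2>6\mu$. Let $z_*$ be an adjacent zero. Put $y=t-\mu$, $y_1=x_*-\mu$ and $y_2=z_*-\mu$, and expand
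\[
Y:=(t-x_*)^5(t-z_*)^2=y^7-e_1y^6+e_2y^5-\cdots.
\]
Then
\[
e_1^2-e_2=15y_1^2+10y_1y_2+3y_2^2\ge\tfrac{20}3y_1^2>36\mu .
\]
The inner products of $Y$, $yY$ and $y^2Y$ with $p_7$ are proportional to $1$, $-e_1$ and $36\mu+e_2$. Hence the quadratic
\[
g=(y+e_1)^2+e_1^2-e_2-36\mu
\]
is positive on $\reals$ and satisfies $(Yg,p_7)=0$. Equivalently, $\xi_*=(t-x_*)^4(t-z_*)^2g$ is orthogonal to $w_*=(t-x_*)p_7\in\VV$.

As linear forms in $g\in\reals[t]_2$, the quantities $(\xi_*,w_*)$ and $(\xi_*,p_7)$ are independent. Indeed, the first is non-zero at $g=1$, and the second vanishes at $g=1$ but not at $g=t$. After a small change of $g$ that keeps $(\xi_*,w_*)=0$, we may therefore assume that $(\xi_*,p_7)\ne0$.

\emph{Step 2: moving the quadruple zero.} The space $\VV$ has dimension three. By (O4), its elements with a double zero at $x$ form a line. For $x$ near $x_*$, choose a generator $w_x$ that depends smoothly on $x$ and equals $w_*$ at $x_*$. It has a zero of exact order two at $x$ and a simple zero $z(x)$ near $z_*$. Adjust the constant term of $g$ continuously to obtain $g_x>0$ such that
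\[
\xi_x=(t-x)^4(t-z(x))^2g_x
\]
is orthogonal to $w_x$.

Forms on $\VV$ that annihilate $w_x$ are combinations of $u(x)$ and $u'(x)$. Thus, for $u\in\VV$,
\[
u(z(x))=-\rho\,u(x)+\tau\,u'(x),\qquad(\xi_x,u)=A\,u(x)+B\,u'(x),
\]
with coefficients continuous in $x$. At $x=x_*$, the choice $u=p_7$ gives $\tau=0$ and $B\ne0$. The choice $u=p_6$ then gives $\rho>0$, by (O2).

For general $x$, take $u=(t-z(x))p_7$. This gives $\tau u'(x)=\rho\,(x-z(x))\,p_7(x)$, and $u'(x)$ has a non-zero limit as $x\to x_*$. So $\tau$ is non-zero for $x\ne x_*$ near $x_*$ and changes sign at $x_*$. Let $x$ approach $x_*$ from the side on which $B/\tau\to+\infty$. Then
\[
(\xi_x,u)=\Bigl(A+\frac{\rho B}\tau\Bigr)u(x)+\frac B\tau\,u(z(x)),
\]
and both coefficients are eventually positive. Since $\tau\ne0$, the two evaluations are independent on $\VV$, with common kernel spanned by $w_x$. Lemma \ref{lem:flat} applies to $\xi_x/(\xi_x,1)$.
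\end{proof}

\subsection*{Proposition \ref{pro:set}}

\begin{proof}
Choose an interior point $z$ with $p_n(z)>0$. Lemma \ref{lem:zeros} with $Z=(t-z)^2$, and (S) with $u=p_n$, show that the set is non-empty.

Now let $\bm c_0$ be any element of the set, and let $z$ be the zero of $\xi_0$. Nearby moment vectors are strictly feasible. By Proposition \ref{pro:upper}(i), their PLRs have degree $n$, have a positive second derivative near $z$, and are positive elsewhere on $D$. Each has a zero, since otherwise it would be the unconstrained minimizer, which lies in $\reals[t]_m$. So the set is open.

By \eqref{eq:move} with $\gamma=0$, the projection of $\xi_0$ on $\VV$ is $\alpha K_z$ with $\alpha\ge0$, where $K_z$ is as in Lemma \ref{lem:zeros}. Since $\deg\xi_0=n$, we have $\alpha>0$. For a constant $B>0$ and small $h>0$, put
\[
\alpha_h=\frac{\alpha K_z(z)+Bh^2}{K_{z+h}(z)}>0,\qquad\xi_h=\xi_0-\alpha K_z+\alpha_hK_{z+h}.
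\]
Then $\xi_h$ has moments $\bm c_0$, and $\xi_h(z)=Bh^2$. Moreover, $\xi_h=\xi_0+hu+O(h^2)$, where $u$ is $\alpha\,\partial_zK_z$ plus a multiple of $K_z$ and does not depend on $B$. By (O4), $u\ne0$. On a fixed neighborhood of $z$, for small $h$,
\[
\xi_h(t)\ge Bh^2-(|u'(z)|+1)\,h\,|t-z|+\tfrac14\xi_0''(z)(t-z)^2 .
\]
The right side is non-negative if $B=(|u'(z)|+1)^2/\xi_0''(z)$. With this choice, $\xi_h\in M_n(D)$ for small $h$.

Let $\nu_h$ be $\alpha_h$ times evaluation at $z+h$, an element of the dual cone. The form $(\xi_h,\cdot)-\nu_h$ vanishes on $\VV$. So $\bm H\xi_h=\bm F^\T\bm\eta_h+\nu_h$ for a bounded $\bm\eta_h$. Complete $(\xi_h,\bm\eta_h,\nu_h)$ to a vector $\bm\theta_h$, using any positive semidefinite matrices that represent $\xi_h$ and the positive semidefinite dual matrices induced by $\nu_h$. The representing matrices are bounded, because $(\xi_h,1)=1$ is the sum of their trace products with fixed positive definite matrices. Thus $\bm\theta_h$ lies in a fixed ball.

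All population optimality equations hold at $\bm\theta_h$ except complementary slackness. The slackness terms are non-negative and sum to
\[
\nu_h(\xi_h)=\alpha_h\,\xi_h(z+h)=O(h^2).
\]
The sample residual is therefore at most $C(h^2+|\hat{\bm s}_k-\bm s_0|)$. Take $h^2=\delta_k/(2C)$. If $b$ is small enough, the hypotheses give $\bm\theta_h\in\widehat\Theta_k$. The polynomial component of every point of $\Theta_*$ is $\xi_0$. Hence
\[
d_H(\widehat\Theta_k,\Theta_*)\ge|\xi_h-\xi_0|\ge h|u|/2\ge b\sqrt{\delta_k}.\qedhere
\]
\end{proof}

\end{document}
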